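\documentclass[letterpaper,10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\abs}[1]{\left\vert#1\right\vert}
\newcommand{\Mat}[1]{\boldsymbol{#1}}
\newcommand{\E}{\mathbb{E}}
\DeclareMathOperator{\diag}{diag}
\newtheorem{prop}{Proposition}
\newtheorem{cor}[prop]{Corollary}

\begin{document}

\title{A Short Derivation of the Rate of the Two-Tap Input-Erasure Gaussian Channel with I.I.D. Inputs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper revisits the two-tap input-erasure Gaussian channel with independent and identically distributed (i.i.d.) Gaussian inputs and i.i.d. erasures known to the receiver. A short, self-contained proof is given of the rate formula of Somekh, Simeone, Poor and Shamai. One substitution makes the recursion of Gaussian elimination affine, for erased and non-erased symbols alike, and the formula follows by taking an expectation. No block decomposition, counting of runs, boundary correction or tail estimate is needed, and the erasure-free channel is covered as well. The same substitution yields the rate for any stationary erasure process, together with a finite-block error bound. For stationary ergodic erasures it also yields almost sure convergence, which is applied to a soft-handoff cellular uplink with i.i.d. user activity.
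\end{abstract}

\section{Introduction}

Channels that combine memory with erasures arise in models of shadowing and of intermittent user activity. With Gaussian signaling, their rates are normalized log-determinants of Toeplitz matrices from which random rows and columns have been removed. Such quantities can seldom be evaluated explicitly.

In \cite{SSPS}, Somekh et al. evaluated the rate of a two-tap filter with i.i.d. Gaussian inputs and i.i.d. input erasures, in the form of an infinite sum. Their proof has four stages. The matrix is split into blocks, one for each run of non-erasures. The expected number of runs of each length is computed, up to a boundary effect. The block determinants are found from a second-order difference equation. Lastly, two remainder sums are estimated in order to pass to the limit. A parallel study of outage by Levy and Shamai \cite{LS} is reported in \cite{SSPS2} to use similar tools.

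The rate can also be viewed as the Lyapunov exponent of a random product of two matrices, one of which is singular. Such exponents were studied by Pincus \cite{Pincus}, and series for them were given by Lima and Rahibe \cite{LR} and, recently, by Fan and Verbitskiy \cite{FV}. This route moves the limiting argument into a general theorem, and the powers of the other matrix must still be computed.

In this paper, we prove the formula of \cite{SSPS}, for arbitrary taps, power and erasure probability, from the scalar recursion
\begin{equation}\label{eq:t}
t_0=1\ ,\qquad t_n=1+\rho\, e_n t_{n-1}\ .
\end{equation}
Here $e_n\in\{0,1\}$ vanishes when the $n$th symbol is erased, and $\rho\in[0,1)$ is a constant of the channel. The logarithm of the $n$th pivot in Gaussian elimination is affine in $\log t_n$ and $\log t_{n-1}$. Its mean converges because $t_n$ is distributed as a partial sum of a bounded series, and the limit is the rate. The complete proof is Appendix~\ref{app:main}. We then use \eqref{eq:t} to treat stationary erasures and the cellular model of \cite{SSPS}.

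Several ingredients are known. Computing the rate of a two-tap channel by averaging log-pivots is due to Narula \cite{Narula}, who treated Rayleigh fading; see also Levy et al. \cite{LSSZ}. Those works rely on the ergodic theory of Markov chains, which is not needed here. Linearizing a Riccati recursion by means of a fixed point is classical, and without erasures our pivots are the textbook prediction variances of a first-order moving average \cite[Ch.~4]{Hamilton}. What we add is the observation that this linearization survives erasures, and that it replaces the analysis of runs.

\section{Channel Model}

We adopt the two-tap model of \cite{SSPS}. A block of $N$ inputs produces the outputs
\begin{equation}
y_n=h_0e_nx_n+h_1e_{n-1}x_{n-1}+z_n\ ,\quad 1\le n\le N+1\ ,
\end{equation}
where $h_0,h_1\in\mathbb{C}$ and $x_0=x_{N+1}=0$. The inputs $x_1,\ldots,x_N$ are i.i.d. $\mathcal{CN}(0,P)$, and the noise samples are i.i.d. $\mathcal{CN}(0,1)$. Inputs, noise and erasures are mutually independent, and only the receiver knows the erasures. Except where memory is explicitly allowed, the $e_n$ are i.i.d., with $\Pr(e_n=0)=q$ and $\Pr(e_n=1)=p\triangleq1-q$.

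Let $\Mat{E}\triangleq\diag(e_1,\ldots,e_N)$, and let $\Mat{H}$ be the $(N+1)\times N$ matrix with $h_0$ on the diagonal, $h_1$ just below it, and zeros elsewhere. The rate to be evaluated is $R\triangleq\lim_{N\to\infty}R_N$, where
\begin{equation}\label{eq:def}
\begin{aligned}
R_N&\triangleq\frac1N\,\E\log\Delta_N\ ,\\
\Delta_N&\triangleq\det\left(\Mat{I}_{N+1}+P\Mat{H}\Mat{E}\Mat{E}^\dagger\Mat{H}^\dagger\right)\ .
\end{aligned}
\end{equation}
Existence of the limit is part of what we prove. As in \cite{SSPS}, set
\begin{equation}
\begin{gathered}
a\triangleq1+P(\abs{h_0}^2+\abs{h_1}^2)\ ,\quad b\triangleq P\abs{h_0}\abs{h_1}\ ,\\
r\triangleq\frac{a+\sqrt{a^2-4b^2}}{2}\ ,\quad s\triangleq\frac{a-\sqrt{a^2-4b^2}}{2}\ ,
\end{gathered}
\end{equation}
so that $r+s=a$ and $rs=b^2$. Since $a\ge1+2b$, we have $r>s\ge0$. The constant in \eqref{eq:t} is $\rho\triangleq s/r\in[0,1)$.

\section{Rate Analysis}

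\subsection{Memoryless Erasures}

Define the random variable
\begin{equation}\label{eq:T}
T\triangleq1+\rho e_1+\rho^2e_1e_2+\rho^3e_1e_2e_3+\cdots\ ,
\end{equation}
which lies between $1$ and $1/(1-\rho)$. Equation \eqref{eq:series} below is the main result of \cite{SSPS} (Proposition~2 there).

\begin{prop}\label{prop:main}
With i.i.d. Gaussian inputs and i.i.d. erasures, the rate of the two-tap channel exists for all $0\le q\le1$ and equals
\begin{equation}\label{eq:compact}
R=(1-q)\log r+q\,\E\log T\ .
\end{equation}
In particular, $R=\log r$ for $q=0$, while for $0<q\le1$
\begin{equation}\label{eq:series}
R=q^2\sum_{k=1}^\infty(1-q)^k\log\left(\frac{r^{k+1}-s^{k+1}}{r-s}\right)\ .
\end{equation}
\end{prop}
\begin{proof}
Given in Appendix~\ref{app:main}.
\end{proof}

The substitution used in the proof is found as follows. If $d_n$ is the $n$th pivot, then elimination passes to the next row only the number $w_n=se_n/d_n$, which obeys
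\begin{equation}
w_0=0\ ,\qquad w_n=\frac{\rho\,e_n}{1+\rho-w_{n-1}}\ .
\end{equation}
For $e_n=1$ this is a M\"obius map that fixes $w=1$, so it is affine in the coordinate $t=1/(1-w)$. For $e_n=0$ it is a constant map, which is affine in every coordinate. The two cases together are \eqref{eq:t}.

As an example, take $h_0=h_1=1$ and $P=2$, so that $r=4$ and $s=1$. The pattern $(1,1,0,1)$ gives $(t_1,\ldots,t_4)=(\frac54,\frac{21}{16},1,\frac54)$. By \eqref{eq:key} below, the pivots are $5,\frac{21}{5},1,5$, and $\Delta_4=105$.

The reason that no tail estimate appears is visible in \eqref{eq:compact}. The logarithms in \eqref{eq:series} grow like $k\log r$. In \eqref{eq:compact} this growth is carried by the first term, which is present exactly for every symbol, so a limit is taken only of bounded variables. For the same reason the case $q=0$, which \cite{SSPS} quotes separately from \cite{SZS}, requires no special treatment.

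\subsection{Erasures with Memory}

The algebraic half of the proof holds for each fixed erasure pattern, so it also applies when the erasures are dependent. For a two-sided sequence $\{e_n\}$, let
\begin{equation}
T_n\triangleq1+\rho e_n+\rho^2e_ne_{n-1}+\cdots\ .
\end{equation}

\begin{prop}\label{prop:memory}
Let the inputs of the two-tap channel be i.i.d. Gaussian, and let $\{e_n\}_{n\in\mathbb{Z}}$ be stationary with $\Pr(e_n=0)=q$. Then
\begin{equation}\label{eq:stat}
R=(1-q)\log r+\E\left[(1-e_1)\log T_0\right]\ ,
\end{equation}
and for every $N\ge1$
\begin{equation}\label{eq:error}
\abs{R_N-R}\le\frac1N\log\frac{1}{1-\rho}\ .
\end{equation}
If $\{e_n\}$ is also ergodic, then $\frac1N\log\Delta_N\to R$ almost surely (a.s.). If it is ergodic and $q>0$, then
\begin{equation}\label{eq:runs}
R=\sum_{k=1}^\infty\pi_k\log\left(\frac{r^{k+1}-s^{k+1}}{r-s}\right)\ ,
\end{equation}
where $\pi_k\triangleq\Pr(e_0=0,\ e_1=\cdots=e_k=1,\ e_{k+1}=0)$.
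\end{prop}
\begin{proof}
Given in Appendix~\ref{app:memory}.
\end{proof}

Expression \eqref{eq:runs} is the extension indicated in \cite{SSPS}. For a stationary Markov source with $\Pr(0\to1)=1-q_0>0$ and $\Pr(1\to0)=q_1>0$, it gives the rate reported there, since
\begin{equation}
\pi_k=\frac{q_1}{1-q_0+q_1}\,(1-q_0)(1-q_1)^{k-1}q_1\ .
\end{equation}

\section{Application to Cellular Communications}

In the soft-handoff uplink \cite{SZS}, \cite{SSPS}, the user of each cell reaches its own base-station with gain $1$ and the next one with gain $\alpha$. Let $e_n$ indicate whether user $n$ is active. Under joint decoding, $N$ cells support the sum-rate $\log\Delta_N$, with $h_0=1$ and $h_1=\alpha$. If activity stays fixed during a transmission block, the throughput is random, and convergence of its mean is not enough. For a.s. convergence, \cite{SSPS} refers to arguments on products of random matrices. Here it is a consequence of Proposition~\ref{prop:memory}.

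\begin{cor}
If the users of the soft-handoff uplink are active independently with probability $1-q>0$, then the throughput per active user, $\log\Delta_N/(e_1+\cdots+e_N)$, converges a.s. to
\begin{equation}
\log r+\frac{q}{1-q}\,\E\log T\ .
\end{equation}
\end{cor}
\begin{proof}
Divided by $N$, the numerator tends a.s. to \eqref{eq:compact} by Propositions~\ref{prop:main} and~\ref{prop:memory}, and the denominator tends a.s. to $1-q$ by the strong law of large numbers.
\end{proof}

\section{Concluding Remarks}

We have derived the rate of the two-tap input-erasure channel with i.i.d. Gaussian inputs and i.i.d. erasures from one affine recursion. The same recursion handles stationary erasures and, in the ergodic case, a.s. convergence. The argument uses the fact that, with two taps, elimination carries a single number from row to row and an erasure resets that number. It makes no claim about longer filters or optimized input covariances.

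\appendices

\section{Proof of Proposition \ref{prop:main}}\label{app:main}

Since $\Mat{E}\Mat{E}^\dagger=\Mat{E}$ and $\det(\Mat{I}+\Mat{A}\Mat{B})=\det(\Mat{I}+\Mat{B}\Mat{A})$, we have $\Delta_N=\det\Mat{M}$, where $\Mat{M}\triangleq\Mat{I}_N+P\Mat{E}\Mat{H}^\dagger\Mat{H}$. This matrix is tri-diagonal, with $M_{n,n}=(r+s)^{e_n}$ and $M_{n,n-1}M_{n-1,n}=rs\,e_ne_{n-1}$. Gaussian elimination therefore gives $\Delta_N=d_1\cdots d_N$, with pivots
\begin{equation}\label{eq:pivot}
d_n=\begin{cases}1 & e_n=0\\ r+s-rs\,e_{n-1}/d_{n-1} & e_n=1\ ,\end{cases}
\end{equation}
where the last term is absent for $n=1$.

We show by induction that, with $t_n$ as in \eqref{eq:t},
\begin{equation}\label{eq:key}
d_n=t_n\left(\frac{r}{t_{n-1}}\right)^{e_n}\quad\mathrm{and}\quad\frac{s\,e_n}{d_n}=1-\frac{1}{t_n}\ ;
\end{equation}
in particular, every pivot is positive. If $e_n=0$, both identities hold because $d_n=t_n=1$. If $e_n=1$, the second identity at $n-1$ (or $t_0=1$, when $n=1$) turns \eqref{eq:pivot} into $d_n=s+r/t_{n-1}=rt_n/t_{n-1}$, and then $s/d_n=\rho t_{n-1}/t_n=1-1/t_n$.

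As $e_n$ is independent of $t_{n-1}$, the first identity gives
\begin{equation}\label{eq:mean}
\E\log d_n=p\log r+\E\log t_n-p\,\E\log t_{n-1}\ .
\end{equation}
By \eqref{eq:t}, $t_n=1+\rho e_n+\cdots+\rho^ne_n\cdots e_1$. Reversing the i.i.d. variables $e_1,\ldots,e_n$ turns this into a partial sum of \eqref{eq:T}, so $\E\log t_n\to\E\log T<\infty$ by monotone convergence. Hence \eqref{eq:mean} tends to $p\log r+q\,\E\log T$, and so does its running average $R_N$. This proves \eqref{eq:compact}.

For $q>0$, we have $T=1+\rho+\cdots+\rho^K$, where $K+1$ is the index of the first erasure. Since $\Pr(K=k)=qp^k$ for $k\ge0$, and thus $q\,\E K=p$, equation \eqref{eq:compact} reads
\begin{equation}
R=q\,\E\log\left(r^KT\right)=q\,\E\log\left(\frac{r^{K+1}-s^{K+1}}{r-s}\right)\ .
\end{equation}
This is \eqref{eq:series}, the term $k=0$ being zero. \hfill$\blacksquare$

\section{Proof of Proposition \ref{prop:memory}}\label{app:memory}

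Let $g_n\triangleq e_n\log r+(1-e_n)\log T_{n-1}$. This sequence is bounded and stationary, and its mean is the right-hand side of \eqref{eq:stat}. Multiplying the first identity of \eqref{eq:key} over $n$ gives $\Delta_N=t_N\prod_{n=1}^Nr^{e_n}t_{n-1}^{1-e_n}$, and therefore
\begin{equation}\label{eq:diff}
\log\Delta_N-\sum_{n=1}^Ng_n=\log t_N-\sum_{n=1}^N(1-e_n)\log\frac{T_{n-1}}{t_{n-1}}\ .
\end{equation}
We have $1\le t_n\le T_n\le1/(1-\rho)$, with $t_n=T_n$ as soon as one of $e_1,\ldots,e_n$ vanishes. Thus only the first erasure can contribute to the last sum, and \eqref{eq:diff} is a difference of two numbers in $[0,\log\frac{1}{1-\rho}]$. Taking expectations proves \eqref{eq:stat} and \eqref{eq:error}.

By Birkhoff's ergodic theorem, the time averages of a bounded stationary ergodic sequence converge a.s. to its mean. If $\{e_n\}$ is ergodic, this applies to $\{g_n\}$, and the bound on \eqref{eq:diff} gives $\frac1N\log\Delta_N\to R$ a.s.

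If moreover $q>0$, erasures a.s. occur infinitely often in both directions. Partitioning the event $e_1=1$ by the length and position of the run containing index $1$ gives $1-q=\sum_{k\ge1}k\pi_k$. Partitioning the event $e_1=0$ by the number of non-erasures immediately preceding index $1$ gives
\begin{equation}
\E\left[(1-e_1)\log T_0\right]=\sum_{k\ge1}\pi_k\log(1+\rho+\cdots+\rho^k)\ .
\end{equation}
Inserting both into \eqref{eq:stat} yields \eqref{eq:runs}. \hfill$\blacksquare$

\begin{thebibliography}{10}

\bibitem{SSPS}
O.~Somekh, O.~Simeone, H.~V. Poor, and S.~Shamai (Shitz), ``The two-tap input-erasure Gaussian channel and its application to cellular communications,'' in \emph{Proc. Allerton Conf. on Communication, Control, and Computing}, 2008; arXiv:0906.3864.

\bibitem{LS}
N.~Levy and S.~Shamai (Shitz), ``Information theoretic aspects of users' activity in a Wyner-like cellular model,'' manuscript, 2008, as cited in \cite{SSPS2}.

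\bibitem{SSPS2}
O.~Somekh, O.~Simeone, H.~V. Poor, and S.~Shamai (Shitz), ``Throughput of cellular uplink with dynamic user activity and cooperative base-stations,'' 2009; arXiv:0908.3098.

\bibitem{Pincus}
S.~Pincus, ``Strong laws of large numbers for products of random matrices,'' \emph{Trans. Amer. Math. Soc.}, vol.~287, 1985.

\bibitem{LR}
R.~Lima and M.~Rahibe, ``Exact Lyapunov exponent for infinite products of random matrices,'' \emph{J. Phys. A}, vol.~27, 1994; arXiv:chao-dyn/9407013.

\bibitem{FV}
A.~Fan and E.~Verbitskiy, ``Computation of Lyapunov exponents of matrix products,'' \emph{Expo. Math.}, vol.~43, no.~6, art.~125733, 2025.

\bibitem{Narula}
A.~Narula, ``Information theoretic analysis of multiple-antenna transmission diversity,'' Ph.D. dissertation, MIT, 1997.

\bibitem{LSSZ}
N.~Levy, O.~Somekh, S.~Shamai (Shitz), and O.~Zeitouni, ``On certain large random Hermitian Jacobi matrices with applications to wireless communications,'' 2008; arXiv:0806.2674.

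\bibitem{Hamilton}
J.~D. Hamilton, \emph{Time Series Analysis}. Princeton University Press, 1994.

\bibitem{SZS}
O.~Somekh, B.~M. Zaidel, and S.~Shamai (Shitz), ``Sum rate characterization of joint multiple cell-site processing,'' \emph{IEEE Trans. Inform. Theory}, vol.~53, no.~12, pp.~4473--4497, 2007.

\end{thebibliography}

\end{document}
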